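# The expected length of the case-weight adjusted solution path in penalized quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact leave-one-out cross validation for ridge-penalized quantile regression can be carried out by lowering the weight of each case from one to zero and tracking the piecewise linear solution. The cost analysis of this method assumes that the average number of breakpoints is bounded. We show that this number grows with the dimension $p$, and we find its exact asymptotics in a Gaussian linear model. With isotropic covariates, $p/n\to\gamma\in(0,1)$, coefficients $\beta^*$, and a penalty satisfying $\lambda\ge n^{-O(1)}$ and $\lambda(1+|\beta^*|^2)=O(n)$, the expected number is of order $p/\sqrt{1+\lambda}$, with an explicit constant. A fixed penalty therefore costs a factor of $p$ more than was assumed. The analysis starts from a formula valid for every fixed design in general position, which also gives a lower bound for well-spread designs and errors with bounded hazard rates. Finally, for bounded $|\beta^*|$ and noninteger $(n-1)\tau$, where $\tau$ is the quantile level, we show that the direct path is not the shortest. Deleting the case at a larger penalty and then lowering the penalty takes $O(n^{3/4})$ breakpoints on average.

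## 1 Introduction

Choosing a penalty parameter by leave-one-out (LOO) cross validation calls for $n$ refits at each candidate value. For quantile regression (Koenker and Bassett, 1978), with check loss $\rho_\tau(r)=\tau r_++(1-\tau)(-r)_+$, these refits have no closed form. Tu et al. (2019) compute them by a homotopy. For each case $i$ they follow the solution of

$$
\min_{a\in\mathbb R,\ \beta\in\mathbb R^p}\ \sum_{l\ne i}\rho_\tau(r_l)+\omega\rho_\tau(r_i)+\frac\lambda2|\beta|^2,\qquad r_l=y_l-a-x_l^\top\beta, \tag{1}
$$

as $\omega$ decreases from 1 to 0. A similar idea appears for support vector machines in Cauwenberghs and Poggio (2001).

The cost of the method is governed by $N_\omega$, the number of breakpoints averaged over the $n$ cases. Guided by simulations, Tu et al. assume $N_\omega=O(1)$ and obtain a cost of $O(n^2p)$ per penalty value. They compare this with $O(n^3p)$ for computing all $n$ LOO paths in $\lambda$ by the algorithm of Li et al. (2007).

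In this paper we determine how large $N_\omega$ is. Our main result is an asymptotic formula for $\mathbb EN_\omega$ with isotropic Gaussian covariates, Gaussian errors and $p$ proportional to $n$, under the conditions on the penalty in Assumption G. The order is $p/\sqrt{1+\lambda}$. The result covers the simulation model of Tu et al. with $\lambda$ fixed and $p/n\to\gamma\in(0,1)$. There $\mathbb EN_\omega$ is proportional to $p$, and one penalty value costs as much, in order, as they charge their competitor for all values. The growth is not special to Gaussian data: for well-spread fixed designs and errors with bounded hazard rates, we bound $\mathbb EN_\omega$ below in terms of the degrees of freedom divided by $\sqrt p$. We also exhibit a polynomially shorter route to the LOO solution in the Gaussian model with bounded signal.

There is a sizable literature on the length of solution paths. Gärtner et al. (2012) and Mairal and Yu (2012) construct exponentially long regularization paths. Li and Singer (2018) and Sharma (2026) bound the length of the Lasso path under Gaussian perturbation, the latter by a Rice formula. Portnoy (1991) bounds the number of breakpoints in $\tau$, and Knight (2008) studies the interpolated cases, both in fixed dimension. The closest results on case deletion in high dimension are those of Auddy et al. (2023) and Lin et al. (2026). For smooth losses with sparsity penalties, they bound the net change in the active set from above, the best bound being $O_p(\sqrt n\log^{3/2}n)$. That quantity compares only the two ends of a path. We know of no published lower bound or asymptotic formula for the expected number of breakpoints in between.

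Our starting point extends the finite-sample density of Koenker and Bassett (1978) to breakpoints. Using a Kac–Rice density to locate a minimizer follows Maillard et al. (2020) and Asgari et al. (2025), who treat smooth losses at exponential accuracy. We need relative error $o(1)$, which we obtain by a continuous form of the switching method (McKay, 1985). The scalar equation (4) below is of a kind familiar from high-dimensional M-estimation (El Karoui et al., 2013; Thrampoulidis et al., 2018; Bai et al., 2021), and we do not claim it as new.

Section 2 treats fixed designs. Section 3 gives the Gaussian asymptotics and their computational consequences, and Section 4 discusses what remains open. Longer proofs are in the Appendix.

## 2 Breakpoints for a Fixed Design

### 2.1 Optimality Conditions

Let $n\ge2$ and $\lambda>0$, and let $X$ have rows $x_l^\top$. We assume *general position*: any $\min(n,p+1)$ of the $x_l$ are affinely independent. The optimality conditions for (1) are

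$$
X^\top\theta=\lambda\beta,\qquad \mathbf 1^\top\theta=0,\qquad \theta_l\in\partial\rho_\tau(r_l)\ \ (l\ne i),\qquad \theta_i\in\omega\,\partial\rho_\tau(r_i). \tag{2}
$$

Here $\partial\rho_\tau(r)$ is $\{\tau-1\}$, $[\tau-1,\tau]$ or $\{\tau\}$ as $r$ is negative, zero or positive. If the intercept is not unique, we take the largest one. A *breakpoint* is a weight $\omega\in(0,1)$ near which the signs of the residuals are not constant. The *elbow set* is the set of cases with zero residual.

For a nonempty set $S$ of cases, fix $o\in S$. Let $V(S)$ be the Gram determinant of the vectors $x_l-x_o$, $l\in S\setminus\{o\}$. Let $P_S$ be the projection onto their orthogonal complement, and put

$$
\Delta_{ij}(S)=V(S)\,\langle P_S(x_i-x_o),P_S(x_j-x_o)\rangle .
$$

These quantities do not depend on $o$, and $\Delta_{ii}(S)=V(S\cup\{i\})$.

### 2.2 The Expected Number of Breakpoints

We parametrize the responses by the solutions they produce. Choose $a\in\mathbb R$, a set $\mathcal E$ of size $k$ with $1\le k\le p+1$, and a vector $\theta$ with $\mathbf 1^\top\theta=0$. We require $\theta_l\in(\tau-1,\tau]$ on $\mathcal E$ and $\theta_l\in\{\tau-1,\tau\}$ off $\mathcal E$. Adding a residual vector $r$ gives a *configuration* of one of two types.

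- In a *fit*, $r_l=0$ for $l\in\mathcal E$.
- In an *$(i,j)$-crossing*, $k\ge2$, $i\in\mathcal E$, $j\notin\mathcal E$, and $r_l=0$ for $l\in S\cup\{j\}$, where $S=\mathcal E\setminus\{i\}$.

In both types, every other $r_l$ has the sign of $\theta_l$. A configuration produces $\beta=X^\top\theta/\lambda$ and $y=a\mathbf 1+X\beta+r$. A fit solves (2) at $\omega=1$. A crossing solves (2) at $\omega=\theta_i/\tau$ or $\theta_i/(\tau-1)$, with case $j$ on the point of entering or leaving the elbow.

Densities refer to Lebesgue measure in $a$, the nonzero residuals and $k-1$ coordinates of $\theta_{\mathcal E}$, summed over the discrete choices.

**Lemma 1.** *Let $y$ have density $f$. The full-data solution is almost surely a fit, and it has density $\lambda^{1-k}V(\mathcal E)f(y)$. The $(i,j)$-crossings that produce $y$ have intensity $\lambda^{1-k}|\Delta_{ij}(S)|f(y)$. If $N_{ij}$ is their number, then almost surely*

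$$
0\le N_\omega-\frac1n\sum_{i\ne j}N_{ij}\le2 .
$$

Let $\hat y$ be the full-data fitted values. For $k\ge2$ and $i\in\mathcal E$, the entries of the hat matrix are

$$
H_{ji}=\frac{\partial\hat y_j}{\partial y_i}=\frac{\Delta_{ij}(\mathcal E\setminus\{i\})}{V(\mathcal E)}.
$$

When $y_l$ has density $f_l$, define the hazard rate $h_l=f_l(\hat y_l)\big/\int_0^\infty f_l(\hat y_l+t\operatorname{sgn}\theta_l)\,dt$.

**Theorem 1.** *For any design in general position and independent responses with positive densities,*

$$
0\le\mathbb EN_\omega-\frac1n\,\mathbb E\Big[\mathbb I(k\ge2)\sum_{i\in\mathcal E}\sum_{j\notin\mathcal E}|H_{ji}|\,\frac{h_j}{h_i}\Big]\le2, \tag{3}
$$

*where the bracket is evaluated at the full-data solution.*

*Proof.* Fix $i$, $j$ and all coordinates except $r_i$ and $r_j$. Integrate the crossing intensity over $r_i$, and the fit density over $r_j$. The ratio of the two integrals is $|H_{ji}|h_j/h_i$. Sum over $(i,j)$ and apply Lemma 1. ∎

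### 2.3 A Lower Bound

The usual measure of the degrees of freedom of the fit is $\mathbb E|\mathcal E|$ (Li et al., 2007).

**Theorem 2.** *Let $y_l=\mu_l+\epsilon_l$, where the errors are i.i.d. with finite variance and a positive continuous density $f_\epsilon$. Suppose that the design is in general position and that, for some $K,\delta>0$:*

1. *$f_\epsilon(t)\le K\min\{\mathbb P(\epsilon_1\le t),\mathbb P(\epsilon_1\ge t)\}$ for all $t$;*
2. *$\sum_l|\mu_l|\le Kn$ and $\max_l|x_l|^2\le Kp$;*
3. *every hyperplane is at distance at least $\delta$ from at least $\delta n$ of the $x_l$.*

*Then there are $c,C>0$, depending only on $\tau,K,\delta,f_\epsilon$, such that for every $\lambda>0$,*

$$
\mathbb EN_\omega\ \ge\ c\,\frac{\mathbb E|\mathcal E|-C}{\sqrt p}.
$$

Logistic and Laplace errors satisfy the first condition. In this setting, a bounded $\mathbb EN_\omega$ is possible only for fits with $O(\sqrt p)$ degrees of freedom.

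## 3 Breakpoints for a Gaussian Design

### 3.1 Sharp Asymptotics

**Assumption G.** The cases are independent, with $x_l\sim N(0,I_p)$ and $y_l=a^*+x_l^\top\beta^*+\epsilon_l$, where $\epsilon_l\sim N(0,1)$ is independent of $x_l$. The level $\tau$ is fixed, and $\gamma=p/n$ has a limit in $(0,\infty)$. The penalty satisfies $\lambda\ge n^{-O(1)}$ and $\lambda(1+|\beta^*|^2)=O(n)$. If $\lim\gamma\ge1$, we also require $\lambda\asymp n$.

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. For each $\kappa\in(0,1)$ there is a unique interval $[\alpha_-,\alpha_+]$ that has normal probability $\kappa$ and on which $\Phi$ has average $\tau$. Indeed, the intervals with this average are the sublevel sets of the strictly convex function $t\mapsto\mathbb E\rho_\tau(Z-t)$. Let $Y$ be $Z$ clipped to the interval, and put

$$
w(\kappa)=\alpha_+-\alpha_-,\qquad v(\kappa)=\operatorname{Var}Y,\qquad A(\kappa)=\{\phi(\alpha_-)+\phi(\alpha_+)\}\,\mathbb E|Y-\mathbb EY|.
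$$

Both $w$ and $v$ are increasing, and $v(\kappa)<\kappa$ by the Gaussian Poincaré inequality. Hence the equation

$$
\Big(\frac\lambda n\Big)^2w(\kappa)^2\Big\{\frac{\gamma^2}{(\gamma-\kappa)^2}+|\beta^*|^2\Big\}=\gamma\{\gamma-v(\kappa)\} \tag{4}
$$

has a unique root $\kappa\in(0,\min(1,\gamma))$. Finally, define

$$
\Psi(t)=\frac2\pi\int_0^{\pi/2}e^{-t(1-\cos\vartheta)}\cos\vartheta\,d\vartheta .
$$

We have $\Psi(0)=2/\pi$, and $\Psi(t)\sim\sqrt{2/(\pi t)}$ as $t\to\infty$.

**Theorem 3.** *Under Assumption G, with $\kappa$ the root of (4),*

$$
\mathbb EN_\omega=(1+o(1))\,n\,A(\kappa)\,\Psi(p-n\kappa)\ \asymp\ \frac{p}{\sqrt{1+\lambda}} . \tag{5}
$$

*If $\lambda=o(n)$, this simplifies to*

$$
\mathbb EN_\omega\sim nA(\gamma)\Psi(\lambda b_*),\qquad b_*=w(\gamma)\sqrt{\frac{\gamma}{\gamma-v(\gamma)}}.
$$

For example, let $\lambda\to0$. At $\tau=\gamma=1/2$ the formula gives about $0.40\,p$ breakpoints per case. As $\gamma\downarrow0$, the coefficient of $p$ tends to $8\tau(1-\tau)/\pi$.

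The transition from order $p$ to order $\sqrt p$ is driven by $M=p+1-|\mathcal E|$, the number of directions left free by the full-data elbow. The function $\Psi$ arises as a Poisson average.

**Proposition 1.** *Under Assumption G with $\lambda=o(n)$, we have $\mathbb EM=O(\lambda)$. If $\lambda b_*\to t<\infty$, then $M$ converges in law to Poisson$(t)$. If $\lambda\to\infty$, then $M/(\lambda b_*)\to1$ in probability.*

**Corollary 1.** *In the simulation model of Tu et al. (2019), where covariates, coefficients and errors are independent standard normal, fix $\lambda$ and $\tau$ and let $p/n\to\gamma\in(0,1)$. Then $\mathbb EN_\omega/n\to A(\gamma)\Psi(\lambda b_*)>0$.*

### 3.2 Computation for Exact Leave-One-Out CV

The algorithm of Tu et al. spends order $np$ operations at each breakpoint. By Theorem 3, under Assumption G these operations have expected total order $n^2p^2/\sqrt{1+\lambda}$ for one penalty value.

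Tu et al. also suggest following paths in $\lambda$ and $\omega$ jointly. The next result shows that doing so gives a polynomial saving. A breakpoint in $\lambda$ is again a point where the signs of the residuals change.

**Theorem 4.** *Consider the data model of Assumption G with $\lim\gamma<1$, $|\beta^*|=O(1)$ and $(n-1)\tau\notin\mathbb Z$. Start from the full-data solution at $\lambda=\sqrt n$, lower $\omega$ to 0, and then lower $\lambda$ to $1/n$. For each case, the expected number of breakpoints on this route is $O(n^{3/4})$.*

This route gives the LOO solution for every $\lambda\in[1/n,\sqrt n]$. The direct path at a single bounded penalty in this range has order $n$ expected breakpoints.

## 4 Discussion

We have replaced the assumption $N_\omega=O(1)$ by a sharp formula in the Gaussian model and by a lower bound for a class of fixed designs. The results on $N_\omega$ concern its expectation, and we have not proved that it concentrates. The lower bounds apply to the case-weight path, not to every algorithm for cross validation, as Theorem 4 illustrates. It remains open whether the exponent $3/4$ is optimal among routes in the $(\lambda,\omega)$ plane, and whether (5) extends to non-Gaussian covariates.

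## A Appendix

### A.1 Proof of Lemma 1

**Densities.** Let $\mathcal Z$ be the set of zero residuals of a configuration, and take $o\in\mathcal E\cap\mathcal Z$. Eliminate $\theta_o$, so that $\lambda\beta=\sum_{l\ne o}\theta_l(x_l-x_o)$, and subtract $y_o$ from the other responses. The Jacobian of the map from configuration to $y$ is then block triangular. Its only nontrivial block has entries

$$
\langle x_l-x_o,x_{l'}-x_o\rangle/\lambda,\qquad l\in\mathcal Z\setminus\{o\},\quad l'\in\mathcal E\setminus\{o\}.
$$

The absolute determinant is $\lambda^{1-k}V(\mathcal E)$ for a fit. By a Schur complement, it is $\lambda^{1-k}|\Delta_{ij}(S)|$ for a crossing. A change of variables gives both intensities.

**Breakpoints.** Fix $i$. At a solution of (2), let $\mathcal F=\{l\ne i:\tau-1<\theta_l<\tau\}\subseteq\mathcal Z$. Given the discrete choices, $y_{\mathcal Z}$ is an affine function of $(a,\theta_{\mathcal F},\theta_i)$, which has $|\mathcal F|+1$ free coordinates. So almost surely, for all $\omega$ at once,

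$$
|\mathcal Z|\le\min(|\mathcal F|+1,\ p+1).
$$

In particular, $(a,\beta)$ determines $\theta$.

If $r_i\ne0$ and $\mathcal F=\emptyset$, then $\omega\tau$ or $\omega(\tau-1)$ is congruent to $-(n-1)\tau$ modulo 1. This holds for at most one weight $\omega^*\in(0,1)$. If the intercept is not unique, some optimal intercept has $\mathcal Z=\emptyset$, so $\omega=\omega^*$. Away from $\omega^*$ the solution is therefore unique, and hence continuous in $\omega$.

At a breakpoint $\omega\ne\omega^*$, continuity forces some case to have zero residual and a dual variable at an end of its range. If that case is $i$, the same point solves (2) for all larger weights with $\theta_i$ interior, so this happens at most once. If it is $j\ne i$, then $\mathcal Z=\mathcal F\cup\{j\}$, and we have a crossing with $S=\mathcal F\ne\emptyset$.

Conversely, almost surely no crossing has $\omega=\omega^*$ or $\Delta_{ij}(S)=0$. If the signs were constant near a crossing, differentiating (2) would give

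$$
\dot\theta_j=-\dot\theta_i\,\Delta_{ij}(S)/V(S\cup\{j\})\ne0,
$$

and $\theta_j$ would leave its range on one side. Thus every crossing is a breakpoint. Distinct crossings have distinct weights, by uniqueness.

**The full-data solution.** At $\omega=1$, the same dimension count shows that almost surely either all cases in $\mathcal Z$ have interior dual variables, or $|\mathcal Z|=1$. A solution has maximal intercept exactly when some $l\in\mathcal Z$ has $\theta_l>\tau-1$. Hence exactly one fit produces $y$. ∎

### A.2 Proof of Theorem 2

We may assume $n\ge4/\delta$ by enlarging $C$. The event $\sum_l|\epsilon_l|\le(\mathbb E|\epsilon_1|+1)n$ fails with probability $O(1/n)$. On this event, comparing the objective with its value at $(0,0)$ gives $\sum_l|r_l|\le Cn$, and hence $\sum_l|\hat y_l-\mu_l|\le Cn$. So all but $\delta n/4$ cases have $h_l\ge f_\epsilon(\hat y_l-\mu_l)\ge c$. Also $h_i\le K$ for every $i$.

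For $k\ge2$ and $i\in\mathcal E$, the entry $H_{ji}$ is an affine function of $x_j$ that vanishes on $S$. Its gradient has length

$$
1/|P_S(x_i-x_o)|\ge1/(2\sqrt{Kp}).
$$

Thus at least $\delta n-1$ cases $j\notin\mathcal E$ have $|H_{ji}|\ge\delta/(2\sqrt{Kp})$. The inner sum in (3) is therefore at least $cn/\sqrt p$. Discarding the exceptional event and the event $k=1$ lowers $\mathbb Ek$ by $O(1)$. ∎

### A.3 Densities under the Gaussian Model

From now on Assumption G holds, and $a^*=0$ without loss of generality. By passing to subsequences, we may assume one of two regimes:

- **(W)** $\lambda=o(n)$ and $\lim\gamma<1$;
- **(S)** $\lambda\asymp n$, so that $|\beta^*|=O(1)$.

Constants $c,C>0$ may change from line to line. A quantity is *negligible* if it is $O(n^{-J})$ for every $J$.

After averaging over $X$, we regard $\beta$ as a further coordinate of a configuration. Write

$$
u=\beta^*-\beta,\quad s^2=1+|u|^2,\quad T=|\theta|^2,\quad L=\theta^\top r,\quad B=\lambda\beta^\top u,\quad m=p+1-k.
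$$

Let $W$ be the joint density of $(Xu+\epsilon-a\mathbf 1,\ X^\top\theta)$ at $(r,\lambda\beta)$. Let $\mathbb E_*$ denote expectation conditional on these values. By Lemma 1, the law $\nu$ of the fit and the intensity $\nu_\times$ of all crossings have densities

$$
\lambda^mW\,\mathbb E_*V(\mathcal E)\qquad\text{and}\qquad\lambda^mW\,\mathbb E_*|\Delta_{ij}(S)|. \tag{6}
$$

Let $\phi_s$ be the $N(0,s^2)$ density, and let $\Sigma=I-uu^\top/s^2$. Given the residuals, the rows of $X$ are independent $N((r_l+a)u/s^2,\Sigma)$. Hence $X^\top\theta\sim N(Lu/s^2,T\Sigma)$. Since $\Sigma^{-1}=I+uu^\top$ and $\det\Sigma=s^{-2}$,

$$
W=s(2\pi T)^{-p/2}\prod_l\phi_s(r_l+a)\,\exp\Big\{-\frac{\lambda^2|\beta|^2+(B-L)^2-L^2/s^2}{2T}\Big\}.
$$

For any $b,q>0$, put $G=\lambda\beta-qu$. Expanding squares and using $\mathbf 1^\top\theta=0$ gives

$$
W=se^{bq}\prod_l\phi_s(r_l+b\theta_l+a)\;\frac{e^{-|G|^2/2T}}{(2\pi T)^{p/2}}\,\exp\Big\{\frac{(L+bT-qs^2)^2/s^2-(B-L+q)^2}{2T}\Big\}. \tag{7}
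$$

Call $e\in\mathbb R^n$ a *contrast* if $e\perp\mathbf 1$. Under $\mathbb E_*$, the vectors $X^\top e$ for contrasts $e$ are jointly Gaussian, with

$$
\begin{aligned}
\mathbb E_*X^\top e&=\frac{e^\top r}{s^2}u+\frac{e^\top\theta}{T}\Big(\lambda\beta-\frac{L}{s^2}u\Big),\\
\operatorname{Cov}_*(X^\top e,X^\top e')&=\Big(e^\top e'-\frac{(e^\top\theta)(e'^\top\theta)}T\Big)\Sigma .
\end{aligned} \tag{8}
$$

Moreover, $V(\mathcal A)$ equals $|\mathcal A|$ times the Gram determinant of the vectors $X^\top e$, where $e$ runs over an orthonormal basis of the contrasts supported on $\mathcal A$.

### A.4 Typical Configurations

**Lemma 2.** *For some constant $K$, both $\nu$ and $\nu_\times$ give negligible mass to the complement of*

$$
\mathcal K=\{|a|\le K,\ |u|\le K,\ |r|^2\le Kn,\ T\ge n/K\}.
$$

*Proof.* Let $\mathcal G$ be the event that $\|X\|\le C\sqrt n$, that $|\epsilon|^2\le5n$, and that the following holds.

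- In (W): $\sum_{l\ne i}|x_l^\top e-a|\ge\delta n$ for all $i$, all unit vectors $e$ and all real $a$.
- In (S): no interval of length 1 contains more than $n/2$ of the responses.

For small $\delta$, we have $\mathbb P(\mathcal G^c)\le e^{-cn}$. In (S) this follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, since each such interval has probability below $0.4$. In (W), for fixed $(i,e,a)$, the sum is below $2\delta n$ with probability at most $(C\delta)^{n-1}$. A net of size $(C/\delta)^{p+1}$ handles bounded $a$, and the norm bound on $X$ handles large $a$.

On $\mathcal G$, every solution of (2) lies in $\mathcal K$. To see this, compare the objective with its value at $(0,\beta^*)$, which gives $\sum_{l\ne i}|r_l|\le Cn$.

- In (W), this bounds $|u|$ and then $|a|$. Also $T\ge c(n-k)\ge cn$.
- In (S), $|\beta|\le\|X\||\theta|/\lambda\le C$, which again bounds $|u|$ and $|a|$. At most $CT+1$ residuals are nonzero, and $|X\beta|^2\le CT$. So all but $CT+1$ responses lie within $1/2$ of $a$, which forces $T\ge cn$.

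In both regimes, $|r|^2\le Cn$ follows from $r=Xu+\epsilon-a\mathbf 1$.

It remains to count crossings on $\mathcal G^c$. Let $D$ be the diameter of the design. For any event $\mathcal B$ determined by $(X,\epsilon_{-j})$ and any $t\ge0$, we claim that

$$
\mathbb E\big[N_{ij}\,\mathbb I(\mathcal B,\ |\epsilon_j|\ge t)\big]\le2\lambda^{-1}\phi(t)\,\mathbb E[D^2\mathbb I(\mathcal B)]. \tag{9}
$$

In the intensity of Lemma 1, use $|\Delta_{ij}(S)|\le D^2V(S)$ and bound the density of $y_j$ by $\phi(t)$. For fixed $\theta_i$ and $\theta_j$, the factor $\lambda^{1-|S|}V(S)$ is the Jacobian of the map from the remaining coordinates to $y_{-j}$. This map is injective up to null sets. Indeed, those coordinates give the unique solution of the problem in which the losses of $i$ and $j$ are replaced by linear functions. So the remaining integral is at most $\mathbb P(\mathcal B\mid X)$. As $\theta_i$ ranges over a unit interval and $\theta_j$ takes two values, (9) follows.

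On $\mathcal G^c$, either $|\epsilon_j|\ge\sqrt n$ or an exponentially unlikely event determined by $(X,\epsilon_{-j})$ occurs. Now apply (9), Cauchy–Schwarz and $1/\lambda\le n^C$. ∎

On $\mathcal K$, define $b,q>0$ by

$$
bq=k,\qquad L+bT=qs^2,
$$

and put $z_l=(r_l+b\theta_l+a)/s$. Then $c/n\le b\le C$ and $c\le q\le Cn$. A configuration in $\mathcal K$ is *typical* if:

- **(T1)** the empirical distribution function of the $z_l$ is uniformly within $n^{-1/4}$ of $\Phi$;
- **(T2)** $\big||G|^2/T-p\big|\le n^{3/4}$;
- **(T3)** $|k-pq/(\lambda+q)|\le n^{3/4}$;
- **(T4)** $|B-L+q|\le n^{3/4}$;
- **(T5)** $\max_l|r_l|\le\log n$.

**Lemma 3.** *Atypical configurations have negligible mass under $\nu$ and $\nu_\times$.*

*Proof.* We work on $\mathcal K$, where $|\lambda\beta|\le Cn$. For a set $\mathcal A$ of size $k$, choose all but at most two of its basis contrasts orthogonal to $\theta$ and $r$. By (8), these give i.i.d. $N(0,\Sigma)$ vectors, independent of the remaining ones. The remaining vectors have fourth moments $O(n^2)$. Since $\Sigma\preceq I$, successive conditioning gives $\mathbb E_*V(\mathcal A)\le Cn^3p!/m!$. The same bound holds for $\mathbb E_*|\Delta_{ij}(S)|$, because $\Delta_{ij}(S)^2\le V(S\cup\{i\})V(S\cup\{j\})$.

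Let $\Pi_3$ be the probability that a binomial variable with parameters $p$ and $q/(\lambda+q)$ equals $k-1$. Since $bq=k$,

$$
\lambda^m\frac{p!}{m!}e^{bq}=b^{k-1}(\lambda+q)^p\,\Pi_3\,\frac{k!\,e^k}{k^k},
$$

and the last factor is at most $e\sqrt k$. By (7), both densities in (6) are at most $n^C\Pi_1\Pi_2\Pi_3\Pi_4$, where

$$
\Pi_1=b^{k-1}\prod_l\phi_s(r_l+b\theta_l+a),\qquad
\Pi_2=\frac{(\lambda+q)^pe^{-|G|^2/2T}}{(2\pi T)^{p/2}},\qquad
\Pi_4=e^{-(B-L+q)^2/2T}.
$$

Round $(b,q,s,T)$ to multiples of $n^{-3}$ in $\Pi_1$ and $\Pi_2$. The logarithmic derivatives in these parameters are $O(n)$, so the bound changes by a constant factor. The quantities in (T1) and (T2) change by much less than their tolerances. It therefore suffices to integrate with the four parameters frozen at each of $n^C$ values, and with $a\in[-K,K]$ fixed.

Since $G=(\lambda+q)\beta-q\beta^*$, the factor $\Pi_2$ is then a probability density in $\beta$, under which $|G|^2/T\sim\chi^2_p$.

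In $\Pi_1$, set aside the case whose dual coordinate was eliminated, and also $i$ and $j$ for a crossing. There are at most $n^3$ choices of these cases, and their factors have bounded integrals. Every other pair $(\theta_l,r_l)$ ranges over the graph of $\partial\rho_\tau$, which $z_l$ maps bijectively onto $\mathbb R$. Here $dz_l$ is $dr_l/s$ or $b\,d\theta_l/s$. Thus $\Pi_1$ makes these $z_l$ independent standard normal variables.

The DKW inequality, the chi-square tail bound and the normal tail bound now handle (T1), (T2) and (T5), including the residual $r_i$ in a crossing. If (T3) fails, Hoeffding's inequality gives $\Pi_3\le Ce^{-c\sqrt n}$. If (T4) fails, then $\Pi_4\le e^{-c\sqrt n}$. ∎

Write $\alpha(t)=(a+bt)/s$.

**Lemma 4.** *Uniformly over typical configurations, $k\asymp n-k\asymp q\asymp n$ and $b\asymp1$. With $\kappa$ the root of (4),*

$$
k/n=\kappa+o(1),\qquad\alpha(\tau-1)=\alpha_-(\kappa)+o(1),\qquad\alpha(\tau)=\alpha_+(\kappa)+o(1).
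$$

*In (W), $b=b_*+o(1)$. These statements remain true if $K$ and the tolerances in (T1)–(T4) are doubled.*

*Proof.* For all cases but at most one, $\alpha(\theta_l)$ is $z_l$ clipped to the bounded interval $[\alpha(\tau-1),\alpha(\tau)]$. By (T1), a positive fraction of the residuals exceed 1. Hence $n-k$, $L$ and $q$ are at least $cn$. Then (T3) and $\lambda=O(n)$ give $k\ge cn$, and so $b\asymp1$.

By (T1), the interval has normal probability $k/n+o(1)$. Since $\sum_l\theta_l=0$, the clipped normal variable has mean $\alpha(0)+o(1)$. Equivalently, $\Phi$ has average $\tau+o(1)$ on the interval. By uniqueness and compactness, its endpoints are $\alpha_\pm(k/n)+o(1)$. Evaluating $w$ and $v$ at $k/n$, and using (T3), we obtain

$$
b=sw+o(1),\qquad b^2T/n=s^2v+o(1),\qquad b\lambda+k=b(\lambda+q)=p+o(n).
$$

By (T4), $G^\top u=B+q-qs^2=-bT+o(n)$. Taking squared norms in $\lambda\beta^*=G+(\lambda+q)u$ and using (T2) gives

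$$
\lambda^2|\beta^*|^2=(\lambda+q)^2(s^2-1)-pT+o(n^2).
$$

Multiplying by $b^2/n^2$ yields

$$
s^2\gamma(\gamma-v)=\gamma^2+(\lambda b/n)^2|\beta^*|^2+o(1). \tag{10}
$$

In (W), $k/n=\gamma+o(1)$ and $(\lambda/n)^2|\beta^*|^2\to0$. So (10) gives $b=b_*+o(1)$, while (4) gives $p-n\kappa\sim\lambda b_*=o(n)$.

In (S), $\gamma-k/n=\lambda sw/n+o(1)$ is of constant order. Eliminating $s$ from (10) shows that $k/n$ solves (4) up to $o(1)$. Strict monotonicity then gives $k/n=\kappa+o(1)$. ∎

### A.5 Neighboring Configurations

A *neighbor* of a typical configuration is one that satisfies (T5), has the same $(a,\beta)$, and has the same $(\theta_l,r_l)$ for all but at most two cases. Between neighbors, $T$ and $k$ change by $O(1)$. The quantities $L$ and $q$ change by $O(\log n)$, and $b$ changes by $O(\log n/n)$. So neighbors are typical with doubled constants, and Lemma 4 applies to them.

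For independent $Z_1,Z_2\sim N(0,I_{m+1})$, define

$$
g(m)=\frac{\mathbb E|Z_1^\top Z_2|}{m+1}=\frac{\Gamma(m/2+1)}{\sqrt\pi\,\Gamma((m+3)/2)}=\frac2\pi\int_0^{\pi/2}\cos^{m+1}\vartheta\,d\vartheta .
$$

Then $g(m)\sim\sqrt{2/(\pi m)}$, and the mean of $g$ under Poisson$(t)$ is $\Psi(t)$.

**Lemma 5.** *The following hold uniformly over the neighbors of a typical configuration.*

*(a) For two neighbors, $W'/W\sim\prod_l\phi(z_l')/\phi(z_l)$, where the product is over the cases in which they differ. The value of $b$ from any one neighbor may be used throughout.*

*(b) There is a number $\chi$, common to all the neighbors, such that $\mathbb E_*V(\mathcal A)\sim\chi/(p+1-|\mathcal A|)!$ whenever $\mathcal A$ is the set $\mathcal E$ of a fit or the set $S$ of a crossing.*

*(c) For a crossing, $\mathbb E_*|\Delta_{ij}(S)|\sim g(m)\chi/m!$.*

*Proof.* (a) Use (7) with $b$ and $q$ frozen. By (T2), the derivative of $-\frac p2\log T-|G|^2/2T$ in $T$ is $O(n^{-1/4})$. By (T4), the last exponent in (7) changes by $O(n^{-1/4}\log n)$.

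(b) The residuals vanish on $\mathcal A$. Let $T_{\mathcal A}=\sum_{l\in\mathcal A}(\theta_l-\bar\theta_{\mathcal A})^2$. By (T1) and Lemma 4, both $T_{\mathcal A}$ and $T-T_{\mathcal A}$ are of order $n$.

Take the centered and normalized $\theta_{\mathcal A}$ as the first basis contrast. By (8), it gives a vector

$$
\xi_0\sim N\big(\sqrt{T_{\mathcal A}}\,(\lambda\beta-Lu/s^2)/T,\ (1-T_{\mathcal A}/T)\Sigma\big).
$$

The other $d=|\mathcal A|-2$ contrasts give i.i.d. $N(0,\Sigma)$ vectors $\xi_1,\dots,\xi_d$, independent of $\xi_0$.

Apply the Cauchy–Binet formula in an eigenbasis of $\Sigma$. The cross terms have mean zero. The coefficient of the squared $l$th coordinate of $\xi_0$ is $d!$ times the $d$th elementary symmetric function of the other eigenvalues. Therefore

$$
\mathbb E_*V(\mathcal A)=|\mathcal A|\frac{(p-1)!}{(p-1-d)!}\,\mathbb E_*\xi_0^\top Q\xi_0,\qquad
Q=I-\frac{d\,(|u|^2I-uu^\top)}{(p-1)s^2}. \tag{11}
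$$

Here $s^{-2}I\preceq Q\preceq I$. The last expectation is of order $n$ and changes by $O(\log n)$ between neighbors, which proves (b).

We also record a bound on projections. For a deterministic vector $\zeta$, the product $V(\mathcal A)|P_{\mathcal A}\zeta|^2$ is $|\mathcal A|$ times the Gram determinant of $\zeta,\xi_0,\dots,\xi_d$. By successive conditioning, its mean is at most

$$
|\mathcal A|\,|\zeta|^2\,\mathbb E_*|\xi_0|^2\,(p-2)(p-3)\cdots(p-1-d).
$$

Comparing with (11) gives

$$
\mathbb E_*\big[V(\mathcal A)|P_{\mathcal A}\zeta|^2\big]\le C\,\frac{\operatorname{rank}P_{\mathcal A}}{n}\,|\zeta|^2\,\mathbb E_*V(\mathcal A). \tag{12}
$$

(c) Take $\mathcal A=S$ and $P=P_S$, which has rank $m+1$. For $l\in\{i,j\}$, let $\eta_l=x_l-\bar x_S$. By (8), these two vectors are independent of $\xi_1,\dots,\xi_d$, and their means are $O(1+|r_l|)$. Their covariances are $(\delta_{ll'}+O(1/n))\Sigma$ with each other and $O(n^{-1/2})\Sigma$ with $\xi_0$. Regress them on $\xi_0$, and use $|\mathbb E_*\xi_0|=O(\sqrt n)$ and $P\xi_0=0$. This gives

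$$
P\eta_l=P\big(\zeta_l+\Sigma^{1/2}Z_l\big),\qquad|\zeta_l|=O(1+|r_l|). \tag{13}
$$

The vectors $\zeta_l$ are deterministic. The centered Gaussian pair $(Z_i,Z_j)$ is independent of all the $\xi$'s and has covariance $(I_2+O(1/n))\otimes I_p$.

Since $\Sigma^{1/2}=I-uu^\top/(s^2+s)$, the Frobenius norm of $\Sigma^{1/2}P\Sigma^{1/2}-P$ is $O(|Pu|)$. Conditionally on the $\xi$'s, the mean of $|\langle P\eta_i,P\eta_j\rangle|$ is therefore

$$
(m+1)g(m)+O\big(|Pu|+|P\zeta_i|+|P\zeta_j|+|P\zeta_i||P\zeta_j|+(m+1)/n\big).
$$

Average this with weight $V(S)$. By (12), (T5) and Cauchy–Schwarz, the error is $O(\sqrt{(m+1)/n}\,\log^2n)$. The main term is of order $\sqrt{m+1}$. Finally, $\mathbb E_*V(S)\sim\chi/(m+1)!$ by (b), which proves (c). ∎

In the next two subsections we partition configurations into *fibres* whose members satisfy (T5) and differ only in two given cases $i$ and $j$. We discard fibres with no typical member. By Lemma 3 this costs negligible mass, even after summing over $(i,j)$. Lemma 5 applies on every remaining fibre.

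### A.6 Proof of Proposition 1

We first show that, uniformly in $m$ and up to a negligible additive error,

$$
(m+1)\,\mathbb P(M=m+1)=(1+o(1))\,\lambda b_*\,\mathbb P(M=m). \tag{14}
$$

Fix $a$, $\beta$ and all cases except $i$ and $j$. This fixes $t=\theta_i+\theta_j-\tau$, and we require $t\in(\tau-1,\tau)$. The fibre consists of two kinds of fits.

- **Kind I:** $i,j\in\mathcal E$, indexed by $\theta_j\in(t,\tau)$. Let $m$ be the value of $M$ here.
- **Kind II:** $i\in\mathcal E$, $\theta_i=t$ and $\theta_j=\tau$, indexed by $r_j\in(0,\log n]$. Here $M=m+1$.

Eliminate a third elbow coordinate in the reference measure, so that $t$ is a coordinate common to both kinds. Put

$$
I(t)=\int_t^\tau\phi(\alpha(t'))\,\phi(\alpha(\tau+t-t'))\,dt'.
$$

By (6) and Lemma 5(a,b), the masses of the two kinds satisfy

$$
\lambda\cdot\text{mass(I)}\sim(m+1)\,\frac{I(t)}{s\,\phi(\alpha(t))\{1-\Phi(\alpha(\tau))\}}\,\text{mass(II)}.
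$$

Now integrate over fibres and sum over ordered pairs $(i,j)$. By (T1), the elbow dual variables have asymptotic counting density $n(b/s)\phi(\alpha(\cdot))$. Also $n\{1-\Phi(\alpha(\tau))+o(1)\}$ cases have positive residuals.

A typical fit therefore has $(1+o(1))\,n^2(b/s)^2\int_{\tau-1}^\tau I$ pairs of kind I. Its pairs of kind II, weighted by the displayed fraction, total $(1+o(1))\,n^2(b/s^2)\int_{\tau-1}^\tau I$. The ratio of these two quantities is $b_*+o(1)$, and by Lemma 4 each is asymptotically deterministic. This proves (14).

Summing (14) gives $\mathbb EM\le(1+o(1))\lambda b_*$. If $\lambda b_*\to t<\infty$, then $M$ is tight, and (14) identifies every limit as Poisson$(t)$.

If $\lambda\to\infty$, put $U=(M+1)/(\lambda b_*)$. Dividing (14) by $m+1$ and summing gives $\mathbb EU^{-1}\le1+o(1)$. Since also $\mathbb EU\le1+o(1)$, we have $\mathbb E(U^{1/2}-U^{-1/2})^2\to0$. Hence $U^{-1/2}\to1$ in $L^2$, which proves the proposition.

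Because $\sqrt{m+1}\,g(m)$ is bounded and tends to $\sqrt{2/\pi}$, in both cases we also obtain

$$
\mathbb Eg(M)\sim\Psi(\lambda b_*). \tag{15}
$$

∎

### A.7 Proofs of Theorem 3 and Corollary 1

Fix $i\in\mathcal E$, $j\notin\mathcal E$ and all coordinates except $r_i$ and $r_j$. The fibre consists of fits indexed by $r_j$ and $(i,j)$-crossings indexed by $r_i$. Define

$$
h(t)=\frac{\phi(\alpha(t))}{\Phi(-\operatorname{sgn}(t)\,\alpha(t))},
$$

which is bounded above and away from zero on $[\tau-1,\tau]$. Integrate (6) over the two residuals using Lemma 5. The mass of the crossings is

$$
(1+o(1))\,g(m)\,\frac{h(\theta_j)}{h(\theta_i)}
$$

times the mass of the fits.

Let $\alpha_0=\mathbb EY$, so that $\alpha(0)=\alpha_0+o(1)$. By (T1) and Lemma 4, a typical fit satisfies

$$
\frac1n\sum_{j\notin\mathcal E}h(\theta_j)=\phi(\alpha_-)+\phi(\alpha_+)+o(1)
$$

and

$$
\frac1n\sum_{i\in\mathcal E}\frac1{h(\theta_i)}=\int_{\alpha_-}^{\alpha_0}\Phi+\int_{\alpha_0}^{\alpha_+}(1-\Phi)+o(1)=\mathbb E|Y-\mathbb EY|+o(1).
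$$

Summing over fibres and pairs, and applying Lemma 1, we get

$$
\mathbb EN_\omega=(1+o(1))\,nA(\kappa)\,\mathbb Eg(M)+O(1).
$$

The first term is at least $c\sqrt n$, so it absorbs the second.

In (W), use (15), together with $\kappa=\gamma+o(1)$ and $p-n\kappa\sim\lambda b_*$. In (S), Lemmas 3 and 4 give $M\sim p-n\kappa\asymp n$ outside a negligible event. Hence $\mathbb Eg(M)\sim\Psi(p-n\kappa)$. In both regimes $A(\kappa)\asymp1$ and $p-n\kappa\asymp\lambda$, and Theorem 3 follows.

For Corollary 1, condition on the coefficients. Theorem 3 holds along every admissible sequence, and hence uniformly over $|\beta^*|^2\le2p$. The complementary event has probability at most $e^{-cp}$. On it, (9) with $t=0$ bounds the conditional mean of $N_\omega$ by $n^C$. ∎

### A.8 Proof of Theorem 4

By exchangeability and Theorem 3, the first leg has $O(n^{3/4})$ expected breakpoints. The second leg is the $\lambda$-path of $n-1$ independent cases. Relabel this sample size as $n$, so that $n\tau\notin\mathbb Z$. Some dual variable is then always interior, so the solution is unique and continuous in $\lambda$.

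Repeat the dimension count of Section A.1, with $\lambda$ in place of $\theta_i$ as the extra parameter. Almost surely, each breakpoint is a fit in which exactly one further residual $r_j$, $j\notin\mathcal E$, equals zero.

With $y_{\mathcal E}$ and $\theta_{\mathcal E^c}$ fixed, both $(I-P_{\mathcal E})\beta$ and $\lambda P_{\mathcal E}\beta$ are constant. Hence $\partial\beta/\partial\lambda=-P_{\mathcal E}\beta/\lambda$. By a change of variables, the intensity of these breakpoints per unit of $\lambda$ is

$$
\lambda^{1-k}V(\mathcal E)\,f(y)\cdot\lambda^{-1}\big|\langle x_j-\bar x_{\mathcal E},P_{\mathcal E}\beta\rangle\big|. \tag{16}
$$

Lemmas 2 and 3 hold for this intensity, by the same proofs with two changes.

- In (9), the factor $D^2/\lambda$ becomes $nD^2/\lambda^2$, because $|\beta|\le nD/\lambda$.
- In Lemma 3, the last factor of (16) is at most $Cn|x_j-\bar x_{\mathcal E}|$ on $\mathcal K$. This vector is independent of the i.i.d. vectors used there, so it changes only the power of $n$.

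On a typical configuration, apply (13) with $\mathcal E$ in place of $S$. Here $|\beta|=O(1)$, and $|\zeta_j|=O(1)$ because $r_j=0$. So the conditional mean of the absolute inner product in (16) is $O(|P_{\mathcal E}\beta|)$. Since $P_{\mathcal E}$ has rank $m$, (12) bounds its $V(\mathcal E)$-weighted mean by $C\sqrt{m/n}$.

By Lemma 5(a,b), the fit density at $r_j=0$ is within a constant factor of its integral over $0<|r_j|<1$. Summing over $j$ and using Proposition 1, the expected number of breakpoints per unit of $\lambda$ is at most

$$
Cn\lambda^{-1}\,\mathbb E\sqrt{M/n}+o(1)\le C\sqrt{n/\lambda}.
$$

This holds along every sequence of penalties in the range of the second leg, and hence uniformly over that range. Integrating over $\lambda$ up to order $\sqrt n$ gives $O(n^{3/4})$. ∎
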